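# Two Runs or a Coin Toss: Sharp Matrix–Vector Thresholds for the Trust Region Subproblem with an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a nonconvex quadratic function over the unit ball. Beck and Vaisbourd solve this problem globally by running a first-order method twice. We ask whether any randomized algorithm based on matrix–vector products can save the second run. We assume that the smallest eigenvalue is negative and separated from the others by a fixed gap, that the accuracy $\varepsilon$ tends to zero, and that the dimension is superlinear but subexponential in $\log(1/\varepsilon)$. Cost is measured in *runs*, one run being the conjugate gradient iteration bound for the condition number determined by the gap. With a budget of $c<2$ runs, no algorithm finds an $\varepsilon$-optimal point with worst-case probability above $1/2+o(1)$, even if it is told that the "easy case" holds. More precisely, away from two thresholds, the best worst-case probability tends to $0$, $1/2$ or $1$. The thresholds are $1$ and $2$ if the bound on the linear term is smaller than the gap, and $3/2$ and $2$ if it is larger. In the first regime, a promise that the linear term has a component of at least $\varepsilon^a$ along the lowest eigenvector, $0<a\le1$, moves the second threshold to exactly $1+a$.

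## 1 Introduction

The *trust region subproblem* is

$$q^*:=\min\{q(x):=x^TAx-2b^Tx\ :\ x\in B\},\qquad B:=\{x\in\mathbb R^n:\|x\|\le1\},\tag{TRS}$$

where $A$ is symmetric. Small instances can be solved by factorizations [10]. Large ones are treated by methods that only multiply $A$ by vectors, such as the Lanczos method [7] and the sequential subspace method [8].

Beck and Vaisbourd [2] showed that projected and conditional gradient iterations also solve the problem globally. A start at the origin works in the "easy case", in which $b$ is not orthogonal to the lowest eigenspace of $A$. A random start works in the complementary "hard case" (for $b\neq0$). Since the case is unknown, their double-start method performs both runs and keeps the better output.

The factor of two reappears in other approaches. Song, Xia and Zheng [14] need only one start, but they lift the problem to $\mathbb R^{2n}$ and use two products per iteration. They also point out that the outputs of the double-start method may have to be very accurate before they can be compared. Carmon and Duchi [4] minimize over the joint Krylov subspace of $b$ and a random vector, and they name the resulting twofold slowdown as the main drawback of this approach.

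The available lower bounds do not decide whether this factor is necessary. Those of [4] concern the Krylov subspace of $b$ and deterministic algorithms, and randomization circumvents them near the hard case. Lower bounds for randomized algorithms are known for eigenvectors [13] and for convex quadratics and linear systems [3, 6, 12]. They do not address the choice between competing local minimizers. The reduction to block Krylov methods [5], on which the bounds of [6] for symmetric systems rest, grants an algorithm long Krylov sequences from many starting vectors at once. It therefore does not charge for a second start.

Our goal is to find the exact price of global optimality at high accuracy, for matrices with a fixed eigengap and in the range of dimensions (2.2). The table gives the limit of the best worst-case success probability with a budget of $c$ runs.

| Class of instances | limit $0$ | limit $1/2$ | limit $1$ |
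|---|---|---|---|
| norm bound on $b$ below the gap | $c<1$ | $1<c<2$ | $c>2$ |
| the same, with $b$ at distance at least $\varepsilon^a$ from the hard case, $0<a\le1$ | $c<1$ | $1<c<1+a$ | $c>1+a$ |
| norm bound on $b$ above the gap | $c<3/2$ | $3/2<c<2$ | $c>2$ |

Thus the runs in [2] can be accelerated, but no initialization, lifting or sharing of products brings the cost of a reliable method below two accelerated runs. Between the thresholds, additional products give no asymptotic advantage over a coin toss.

The proofs use the known fact that the unexplored part of a Gaussian matrix remains Gaussian, as well as a determinant potential. Both devices appear in the work of Simchowitz, El Alaoui and Recht [13]. The main new step is a change of variables that moves the global minimizer while preserving $b$, all the products computed so far, and almost exactly the likelihood of the instance.

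Section 2 states the model and the main theorem. Section 3 introduces the random instances and the change of variables. Section 4 proves the lower bounds, and Section 5 gives matching single-start and double-start methods.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|f\wedge g|$ for the area of the parallelogram spanned by $f$ and $g$. The eigenvalues of $A$ are $d_1\le\dots\le d_n$, the vector $v$ is a unit eigenvector for $d_1$, and $P=I-vv^T$. We put $\mathcal K_j(f)=\operatorname{span}\{f,Af,\dots,A^{j-1}f\}$. For subspaces $E,F$, the corresponding blocks of a vector and a matrix are $f_E$ and $M_{FE}$. The Chebyshev polynomial of degree $m$ is $T_m$. The letter $C$ denotes positive constants that may depend on fixed parameters, but not on $\varepsilon$, $n$, the instance or the algorithm. All estimates are for sufficiently small $\varepsilon$.

## 2 Mathematical Preliminaries

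### 2.1 The Model and the Main Theorem

Fix $\gamma>1$, $R>0$ and $a\in(0,\infty]$. The class $\mathcal P(R,a)$ consists of the instances with

$$-2\gamma\le d_1\le-\gamma,\qquad -1\le d_2\le\dots\le d_n\le1,\qquad \|b\|\le R,\qquad |v^Tb|\ge\varepsilon^a.\tag{2.1}$$

Here $\varepsilon^\infty=0$, so the last condition is void for $a=\infty$. For finite $a$, all instances are in the easy case. We call $\gamma-1$ the *gap* and put

$$\rho=\gamma-\sqrt{\gamma^2-1},\qquad N=\frac{\log(1/\varepsilon)}{2\log(1/\rho)},\qquad\text{so that }\varepsilon=\rho^{2N}.$$

The number $N$ is the leading term of the classical conjugate gradient bound for objective accuracy $\varepsilon$ and condition number $(\gamma+1)/(\gamma-1)$. One *run* means $N$ products. As $\varepsilon\to0$, the dimension $n=n(\varepsilon)$ is assumed to satisfy

$$n/N\to\infty,\qquad (\log n)/N\to0.\tag{2.2}$$

Restrictions of this kind are needed: $n$ products reveal $A$, and merely locating $v$ can take on the order of $\log n$ products [13].

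An *algorithm* knows $b$ and all the parameters. It may use randomness and arbitrary measurable operations on real numbers, but it accesses $A$ only through adaptively chosen products $x\mapsto Ax$. It *succeeds* if its output $\hat x\in B$ satisfies $q(\hat x)-q^*\le\varepsilon$. Let $p_\varepsilon(c;R,a)$ be the supremum, over algorithms using at most $cN$ products, of the worst-case success probability on $\mathcal P(R,a)$.

**Theorem 2.1 (thresholds).** *Fix $\gamma>1$ and $c>0$, and let $\varepsilon\to0$ subject to (2.2).*

*(a) If $0<R<\gamma-1$ and $a\in(0,\infty]$, then*

$$p_\varepsilon(c;R,a)\to\begin{cases}0,&c<1,\\ 1/2,&1<c<1+\min\{a,1\},\\ 1,&c>1+\min\{a,1\}.\end{cases}$$

*(b) If $R>\gamma-1$, then*

$$p_\varepsilon(c;R,\infty)\to\begin{cases}0,&c<3/2,\\ 1/2,&3/2<c<2,\\ 1,&c>2.\end{cases}$$

The theorem combines Theorems 4.1, 4.2, 5.2 and 5.4. It makes no assertion at the thresholds themselves.

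### 2.2 Growth Around an Optimal Solution

An optimal solution $x^*$ has a multiplier $\lambda\ge0$ such that $H:=A+\lambda I\succeq0$, $Hx^*=b$ and $\lambda(1-\|x^*\|^2)=0$; see [10] or [2, Section 2]. Under (2.1), this gives $\|x^*\|=1$, $\gamma\le\lambda\le2\gamma+R$ and

$$q(x)-q^*=(x-x^*)^TH(x-x^*)+\lambda(1-\|x\|^2).\tag{2.3}$$

**Lemma 2.2.** *Assume (2.1) and orient $v$ so that $v^Tx^*\ge0$. Let $x\in B$ and $e=\sqrt{q(x)-q^*}$.*

*(a) $\|P(x-x^*)\|\le Ce$ and $|(v^Tx)^2-(v^Tx^*)^2|\le Ce$.*

*If moreover $R<\gamma-1$ and $\tau:=\sqrt{1-R^2/(\gamma-1)^2}$, then:*

*(b) $v^Tx^*\ge\tau$ and $0\le v^Tb\le\lambda+d_1\le v^Tb/\tau$.*

*(c) If $v^Tx\ge-\tau/2$, then $\|x-x^*\|\le Ce$. If $v^Tx\le\tau/2$, then $e^2\ge\tau^2v^Tb/4$.*

*Proof.* By (2.3), $(\gamma-1)\|P(x-x^*)\|^2\le e^2$ and $1-\|x\|^2\le\min\{1,e^2\}\le e$. Since $(v^Tx)^2=\|x\|^2-\|Px\|^2$, part (a) follows. Part (b) follows from $\|Px^*\|\le R/(\gamma-1)$ and $(\lambda+d_1)v^Tx^*=v^Tb$. For the first claim in (c), divide the second estimate in (a) by $v^Tx+v^Tx^*\ge\tau/2$. For the second claim, use $e^2\ge(\lambda+d_1)(v^Tx-v^Tx^*)^2$. □

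## 3 A Family of Gaussian Instances

### 3.1 Definition

Fix $\rho_0\in(0,\rho)$ and a small constant $0<\kappa\le\min\{1/4,(\gamma-1)/3\}$. Put $z=\gamma+\kappa$ and $\sigma=1/2-\kappa$. Let $W$ be a random symmetric matrix of order $n-2$ with density proportional to $\exp(-n\|W\|_F^2/(4\sigma^2))$. Its entries on and above the diagonal are independent centered Gaussians, with variance $\sigma^2/n$ off the diagonal.

We use two classical limits in probability [1, Chapter 2]. First, $\|W\|\to2\sigma$. Second, for fixed $\lambda>2\sigma$, the semicircle law gives

$$\frac{\sigma^2}{n}\operatorname{tr}(\lambda I-W)^{-2}\to\frac{\varrho^2}{1-\varrho^2},\qquad\text{where }\varrho\in(0,1),\quad\varrho+\varrho^{-1}=\lambda/\sigma.$$

For $\lambda=\gamma+2\kappa$ we have $\varrho\to\rho$ as $\kappa\to0$. Hence, for every sufficiently small fixed $\kappa$, the event

$$\mathcal G=\Big\{\|W\|\le1-\kappa,\quad\frac{\sigma^2}{n}\operatorname{tr}\big((\gamma+2\kappa)I-W\big)^{-2}\ge\frac{\rho_0^2}{1-\rho_0^2}+2\kappa\Big\}$$

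has probability tending to one. We always take such a $\kappa$.

Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^{n-2}$. Our instances are

$$A=-\begin{pmatrix}\alpha&\kappa e_1^T&0\\ \kappa e_1&W&0\\0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}s\\ \kappa e_2\\ \chi\end{pmatrix},$$

with scalars $\alpha,s,\chi$ to be chosen. Define

$$G=(zI-W)^{-1},\qquad w=(1,\kappa Ge_1,0),\qquad\mu=z-\alpha-\kappa^2G_{11},\qquad\eta=w^Tb=s+\kappa^2G_{12}.\tag{3.1}$$

On $\mathcal G$ we have $\kappa\|G\|\le1/3$. For $x=(t,y,u)$, completing the square gives

$$x^T(A+zI)x=\mu t^2+(y-\kappa tGe_1)^T(zI-W)(y-\kappa tGe_1)+(z-1)u^2.\tag{3.2}$$

**Lemma 3.1.** *If $W\in\mathcal G$ and $|\mu|\le\kappa$, then $A$ satisfies the spectral conditions in (2.1). Moreover, $|d_1+z|\le|\mu|$, and $\|v-w/\|w\|\|\le C|\mu|$ for a suitable orientation of $v$.*

*Proof.* Since $\alpha>0$, we have $A\preceq-\operatorname{diag}(\alpha,W,1)+\kappa I\preceq I$. Deleting the first row and column and using interlacing gives $d_2\ge-1$. If $\mu=0$, then $(A+zI)w=0$, so $d_1=-z$. In general, $A$ is a perturbation of norm $|\mu|$ of that matrix. The remaining claims follow from Weyl's inequality and the perturbation bound for an isolated eigenvector. □

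The scalars $\alpha,s,\chi$ will be functions of a vector $\omega$ with two or three entries, which we reveal to the algorithm. A *prior* is given by a conditional density $\varphi(\omega,W)$ of $\omega$ given $W$. Thus

$$\mathbb P(\mathcal E)=\int\mathbb E\big[\mathbf 1_{\mathcal E}(\omega,W)\,\varphi(\omega,W)\big]\,d\omega,\tag{3.3}$$

where $\mathbb E$ **always denotes the Gaussian expectation over $W$ with $\omega$ frozen**. For $W\in\mathcal G$, our priors will have three properties: the instance belongs to the class under study, $\omega$ lies in a fixed bounded set, and $\varphi\le\varepsilon^{-3}$.

By fixing the random seed, it suffices to bound the prior probability of success on $\mathcal G$, uniformly over deterministic algorithms. Given $\omega$, a product with $A$ can be simulated by one product with $W$. If the output is $\hat x=(\hat t,\hat y,\hat u)$, we append the query $\hat y$. After orthogonalizing and padding, we may assume that there are exactly $k=\lfloor cN\rfloor+1$ orthonormal queries $u^1,\dots,u^k$ to $W$. Put $V_j=\operatorname{span}\{u^1,\dots,u^j\}$, so that $\hat y\in V_k$. The first $j$ queries and answers form the *transcript* $\mathcal T_j$.

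We use the following standard fact, as in [13]. *For frozen $\omega$, conditionally on $\mathcal T_j$, the compression of $W$ to $V_j^\perp$, written in any orthonormal basis determined by $\mathcal T_j$, is a symmetric Gaussian matrix with independent entries of the original variances.* For one query this is orthogonal invariance, and the general case follows by induction.

### 3.2 The Progress Made by One Product

**Lemma 3.2.** *There are events $\mathcal G_\omega\subseteq\mathcal G$, with $\mathbb P(W\in\mathcal G_\omega)\to1$ under every prior as above, on which the following holds. For every $\lambda\in[\gamma,\gamma+2\kappa]$, let $X=(\lambda I-W)^{-1}[e_1,e_2]$. Then:*

*(a) $\operatorname{dist}(y,V_{j+1})\ge\rho_0\operatorname{dist}(y,V_j)$ for all $y\in\operatorname{range}X$ and $0\le j<k$.*

*(b) For $j\le k$, the projections of the two columns of $X$ onto $V_j^\perp$ span a parallelogram of area at least $\rho_0^j/C$.*

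*Proof.* Freeze $\omega$ and fix $j<k$. Decompose $\mathbb R^{n-2}=V_j\oplus E\oplus F$ orthogonally, where

$$V_j\oplus E=V_j+WV_j+\operatorname{span}\{e_1,e_2,u^{j+1}\}.$$

This decomposition is determined by $\mathcal T_j$. It satisfies $\dim E\le j+3$ and $W_{FV_j}=0$.

Condition on $\mathcal T_j$ and on $W_{FF}$, and suppose that $\|W_{FF}\|\le1$. Put $D=((\gamma+2\kappa)I-W_{FF})^{-2}$, so that $\|D\|\le C$. The entries of $W_{FE}$ are independent $\mathcal N(0,\sigma^2/n)$ variables. By Bernstein's inequality, for a fixed unit $x\in E$, the number $x^TW_{FE}^TDW_{FE}x$ differs from $(\sigma^2/n)\operatorname{tr}D$ by more than $\kappa/2$ with probability at most $2e^{-n/C}$.

The unit sphere of $E$ has a $1/4$-net with at most $9^{j+3}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net; see [15] for these facts. Hence

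$$W_{FE}^TDW_{FE}\succeq\Big(\frac{\sigma^2}{n}\operatorname{tr}D-\kappa\Big)I\tag{3.4}$$

except with probability $2\cdot9^{j+3}e^{-n/C}$.

Let $\mathcal G_\omega$ be the part of $\mathcal G$ on which (3.4) holds for all $j<k$. Since $k=o(n)$, the Gaussian measure of $\mathcal G\setminus\mathcal G_\omega$ is at most $e^{-n/C}$. By (3.3), its prior probability is at most $C\varepsilon^{-3}e^{-n/C}$, which tends to zero by (2.2).

Now let $W\in\mathcal G_\omega$. By interlacing, $\operatorname{tr}D\ge\operatorname{tr}((\gamma+2\kappa)I-W)^{-2}-C(2j+3)$. The right-hand side of (3.4) is therefore at least $\rho_0^2(1-\rho_0^2)^{-1}I$.

For $y\in\operatorname{range}X$, projecting $(\lambda I-W)y$ onto $F$ gives $(\lambda I-W_{FF})y_F=W_{FE}y_E$. Since $(\lambda I-W_{FF})^{-2}\succeq D$, we obtain $\|y_F\|^2\ge\rho_0^2(1-\rho_0^2)^{-1}\|y_E\|^2$. Thus

$$\operatorname{dist}(y,V_{j+1})^2\ge\|y_F\|^2\ge\rho_0^2(\|y_E\|^2+\|y_F\|^2)=\rho_0^2\operatorname{dist}(y,V_j)^2,$$

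which is (a).

Let $M_j$ be the Gram matrix of the projections in (b). By (a), $M_{j+1}\succeq\rho_0^2M_j$, while $M_j-M_{j+1}$ has rank at most one. So $M_j^{-1/2}M_{j+1}M_j^{-1/2}$ has one eigenvalue equal to $1$ and the other at least $\rho_0^2$. Hence $\det M_{j+1}\ge\rho_0^2\det M_j$. The area equals $\sqrt{\det M_j}$, and $\det M_0\ge1/C$. □

### 3.3 Changing the Instance Without Changing the Transcript

Freeze $\omega$ and a transcript $\mathcal T_j$ with $\|W_{VV}\|\le1$, where $V=V_j$. The subscript $\perp$ refers to $V^\perp$. Put $K=zI-W_{VV}$ and define the *residual* of a vector $f$ by

$$r(f)=f_\perp+W_{\perp V}K^{-1}f_V,\qquad r_1=r(e_1),\quad r_2=r(e_2).$$

The linear map $r$ is determined by the transcript. Whenever $G$ exists, block elimination gives

$$(Gf)_\perp=G_{\perp\perp}r(f),\qquad f^TGg=f_V^TK^{-1}g_V+r(f)^TG_{\perp\perp}r(g).\tag{3.5}$$

If $\|W\|\le1$, the spectrum of $G_{\perp\perp}$ lies in $[1/(z+1),1/(z-1)]$. Lengths and areas formed from the vectors $r(f)$ then agree, up to constant factors, with those formed from $(Gf)_\perp$.

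**Lemma 3.3 (invisible shift).** *Suppose that $r_1\ne0$. Let $f$ and $h$ be determined by the transcript, with*

$$h\in\operatorname{span}\{r_1,r_2,r(f)\},\qquad h\perp r_1,\qquad\|h\|\le\delta\|r_1\|,\qquad\delta\le1/n.$$

*To each $W$ with this transcript and $\|W\|\le1$, one can assign a matrix $W'$ with the same transcript such that $\|W'-W\|\le C\delta$ and, with $G'=(zI-W')^{-1}$,*

$$G'_{11}=G_{11},\qquad G'_{12}=G_{12}+h^Tr_2,\qquad e_1^TG'f=e_1^TGf+h^Tr(f).\tag{3.6}$$

*Moreover, for every measurable $\psi\ge0$,*

$$\mathbb E\big[\mathbf 1_{\|W\|\le1}\,\psi(W')\mid\mathcal T_j\big]\le e^{Cn\delta}\,\mathbb E\big[\psi(W)\mid\mathcal T_j\big].\tag{3.7}$$

*Proof.* Choose a three-dimensional subspace $L\subseteq V^\perp$ containing $r_1,r_2,r(f)$. Condition further on all blocks of $W$ except $Z=W_{LL}$, which keeps its Gaussian law. We may assume that some value of $Z$ gives $\|W\|\le1$. Then the compression of $zI-W$ to $L^\perp$ is positive definite, and

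$$J:=G_{LL}=(Y-Z)^{-1}$$

for a symmetric matrix $Y$ that does not depend on $Z$.

Inversion on symmetric $3\times3$ matrices has Jacobian $|\det J|^{-4}$ [11, Theorem 2.1.8]. So $J$ has density

$$\Phi(J)\propto|\det J|^{-4}\exp\big(-n\|Y-J^{-1}\|_F^2/(4\sigma^2)\big).$$

Put $\Sigma=(r_1h^T+hr_1^T)/\|r_1\|^2$, so that $\|\Sigma\|\le\delta$ and $\Sigma r_1=h$. Define $W'$ by replacing $Z$ with $Y-(J+\Sigma)^{-1}$. Then $W'$ agrees with $W$ on $V$, so the transcript is unchanged. Also $G'_{LL}=J+\Sigma$, so (3.5) gives (3.6).

If $\|W\|\le1$, then $\|Z\|\le1$ and $I/(z+1)\preceq J\preceq I/(z-1)$. Consequently $\|W'-W\|\le C\delta$ and $\Phi(J)\le e^{Cn\delta}\Phi(J+\Sigma)$. Integrating and translating $J$ by $\Sigma$ proves (3.7). □

For frozen $\omega$, the shift preserves $\mu$ and adds $\kappa^2h^Tr_2$ to $\eta$, by (3.1).

## 4 Two Lower Bounds

### 4.1 The Nearly Hard Case

We make $v^Tb$ tiny and give it a random sign. The algorithm cannot determine this sign until the area $|r_1\wedge r_2|$ is about $|v^Tb|$. Before then, it cannot be far advanced toward the solutions for both signs.

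**Theorem 4.1 (lower bound – the nearly hard case).** *Assume (2.2), and let $R>0$ and $a\in(0,\infty]$. If $c<1$, then $p_\varepsilon(c;R,a)\to0$. If $c<1+\min\{a,1\}$, then $\limsup p_\varepsilon(c;R,a)\le1/2$.*

*Proof.* By shrinking the class, we may assume that $R<\gamma-1$. For the first claim, choose $a_2\in(0,\min\{a,1\})$ and $\rho_0<\rho$ with $\rho_0^c>\rho$. For the second claim, we may assume that $c>1$, and we choose $a_1,a_2$ and $\rho_0<\rho$ with

$$c-1<a_1<\min\{a,c/2\},\qquad a_1<a_2<\min\{a,1\},\qquad\rho_0^{a_1}>\rho^{a_2},\qquad\rho_0^{c-a_1}>\rho.\tag{4.1}$$

In both cases, put $\beta=\varepsilon^{a_2}$ and take $\kappa\le R/2$.

*The priors.* Let $\chi=0$ and $\omega=(\alpha,s)$. Under $\mathbb P_\pm$, draw $\mu$ uniformly from $[0,\beta^2]$ and $\pm\eta$ uniformly from $[2\beta,3\beta]$, independently of each other and of $W$. Then define $\alpha,s$ by (3.1). The densities are

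$$\varphi_\pm=\beta^{-3}\,\mathbf 1\{0\le\mu\le\beta^2,\ 2\beta\le\pm\eta\le3\beta\}.$$

Let $W\in\mathcal G$. We have $\|b\|\le3\beta+4\kappa/3\le R$ and $1\le\|w\|^2\le10/9$. With the orientation of Lemma 3.1, $v^Tb=\eta/\|w\|+O(\beta^2)$, so $\beta\le\pm v^Tb\le4\beta$. Hence the instance is in $\mathcal P(R,a)$.

Lemmas 2.2(b) and 3.1 give $|\lambda-z|\le C\beta$, and in particular $\lambda\in[\gamma,\gamma+2\kappa]$. The optimal solution has the form

$$x^*=(t^*,y^*,0),\qquad y^*=\kappa(\lambda I-W)^{-1}(e_2+t^*e_1).\tag{4.2}$$

Thus $1/C\le\|y^*\|\le\sqrt2/3$, which gives $|t^*|\ge1/2$ and $|w^Tx^*-t^*|\le1/6$. It follows that $t^*$, $w^Tx^*$, $v^Tx^*$ and $v^Tb$ all have the same sign. Therefore $\pm t^*\ge1/2$ under $\mathbb P_\pm$.

*A consequence of success.* Since $\beta/\varepsilon\to\infty$, Lemma 2.2(c) shows that success implies $\|\hat x-x^*\|\le C\sqrt\varepsilon$. In particular, $\operatorname{dist}(y^*,V_k)\le C\sqrt\varepsilon$. On $\mathcal G_\omega$, Lemma 3.2(a) then gives

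$$\operatorname{dist}(y^*,V_j)\le C\sqrt\varepsilon\,\rho_0^{j-k},\qquad0\le j\le k.\tag{4.3}$$

If $c<1$, the right-hand side tends to zero for $j=0$, contradicting $\|y^*\|\ge1/C$. This proves the first claim.

For the second claim, put $\ell=\lfloor2a_1N\rfloor\le k$. By (4.1) and (2.2),

$$n\beta\rho_0^{-\ell}\to0,\qquad\varepsilon\rho_0^{\ell-2k}\to0.\tag{4.4}$$

Take residuals at time $\ell$. On $\mathcal G_\omega$, Lemma 3.2(b) and (3.5) give

$$\|W_{V_\ell V_\ell}\|\le1,\qquad|r_1\wedge r_2|\ge\rho_0^\ell/C_0\tag{4.5}$$

for a constant $C_0$. By (4.2), $y^*=\kappa G(e_2+t^*e_1)+O(\beta)$. So (4.3) and (3.5) imply

$$\|r_2+t^*r_1\|\le\vartheta:=C_1\big(\sqrt\varepsilon\,\rho_0^{\ell-k}+\beta\big)$$

for a constant $C_1$.

Let $\mathcal E_\pm$ be the event that (4.5) holds and $\|r_2+tr_1\|\le\vartheta$ for some $t$ with $\pm t\ge1/2$. These events depend only on $(\omega,\mathcal T_\ell)$. We have shown that the success probability under $\mathbb P_\pm$ is at most $\mathbb P_\pm(\mathcal E_\pm)+o(1)$.

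*The two events are disjoint.* If both held, with witnesses $t_+$ and $t_-$, then

$$\rho_0^\ell/C_0\le(t_+-t_-)|r_1\wedge r_2|=|(r_2+t_+r_1)\wedge(r_2+t_-r_1)|\le\vartheta^2.$$

This is impossible, since $\vartheta^2=o(\rho_0^\ell)$ by (4.4).

*The sign is hidden at time $\ell$.* Fix $(\omega,\mathcal T_\ell)$ in $\mathcal E_+$. Let $h_0$ be the component of $r_2$ orthogonal to $r_1$. Apply Lemma 3.3 with $f=0$ and

$$h=-\frac{5\beta}{\kappa^2\|h_0\|^2}\,h_0.$$

By (4.5), we may take $\delta=C\beta\rho_0^{-\ell}$, and $n\delta\to0$ by (4.4). The shift preserves $\mu$ and subtracts $5\beta$ from $\eta$. Hence $\varphi_+(\omega,W)=\varphi_-(\omega,W')$.

Use (3.7) with $\psi=\varphi_-(\omega,\cdot)$, and integrate over $\mathcal E_+$ as in (3.3). This yields

$$\mathbb P_+(\mathcal E_+\cap\{\|W\|\le1\})\le(1+o(1))\,\mathbb P_-(\mathcal E_+).$$

The success probability under $(\mathbb P_++\mathbb P_-)/2$ is therefore at most

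$$\tfrac12\mathbb P_-(\mathcal E_+)+\tfrac12\mathbb P_-(\mathcal E_-)+o(1)\le\tfrac12+o(1).\qquad\square$$

### 4.2 The Nearly Ill Case

When $R>\gamma-1$, the two optimal solutions of a hard instance can merge. This is the "ill case" of Jiang and Li [9], in which the objective grows only quartically. Near it, the algorithm has to determine the size of $v^Tb$ as well as its sign.

**Theorem 4.2 (lower bound – the nearly ill case).** *Assume (2.2). If $R>\gamma-1$ and $c<3/2$, then $p_\varepsilon(c;R,\infty)\to0$.*

*Proof.* Choose $\theta\in(0,1/24]$ with $c<3/2-6\theta$, and $\rho_0<\rho$ with $\rho_0^c>\rho^{3/2-6\theta}$. Then

$$\rho_0^k\ge\varepsilon^{3/4-3\theta}.\tag{4.6}$$

Take $\kappa\le(R-\gamma+1)/3$, and put

$$\mu_0=\varepsilon^{1/2-3\theta},\qquad\Delta=\varepsilon^{1/4+\theta},\qquad\nu_0=\varepsilon^{3/8}\ge\mu_0.$$

*The prior.* Let $\omega=(\alpha,s,\omega_3)$ and $\chi=(z-1)\sqrt{|\omega_3|}$. Consider the line

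$$x(t)=\big(t,\ \kappa G(e_2+te_1),\ 0\big)=x(0)+tw,$$

and the following functions of $(\omega,W)$:

$$\bar t=\frac\eta\mu,\qquad\xi=\frac{w^Tx(\bar t)}{\|w\|^2}=\bar t+\frac{w^Tx(0)}{\|w\|^2},\qquad\zeta=\|x(\bar t)\|^2+\omega_3-1.$$

Draw $(\mu,\xi,\zeta)$, independently of $W$, uniformly from

$$Q=[\mu_0,\mu_0+\varepsilon]\times[-\varepsilon^{1/4},\varepsilon^{1/4}]\times[-\varepsilon^{1/2},\varepsilon^{1/2}].$$

These values determine $\alpha$, $s$ and $\omega_3$ in turn. The map is triangular, with Jacobian of absolute value $\mu$, so

$$\varphi=\frac{\mathbf 1\{(\mu,\xi,\zeta)\in Q\}}{4\varepsilon^{7/4}\mu}\le\varepsilon^{-3}.\tag{4.7}$$

On $\mathcal G$ we have $\|x(\bar t)\|^2\le\|x(0)\|^2+\xi^2\|w\|^2\le1/9+o(1)$. Thus $|\bar t|\le1$ and $0<\omega_3\le1+\sqrt\varepsilon$. It follows that $\|b\|\le\gamma-1+7\kappa/3+o(1)\le R$. By Lemma 3.1, the instance belongs to $\mathcal P(R,\infty)$.

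*A consequence of success.* The point $\bar x=x(\bar t)+(0,0,\sqrt{\omega_3})$ satisfies $(A+zI)\bar x=b$ and $\|\bar x\|^2=1+\zeta$. Up to an additive constant, therefore,

$$q(x)=(x-\bar x)^T(A+zI)(x-\bar x)+z(1-\|x\|^2).$$

At the feasible point $\bar x/\|\bar x\|$, this expression is at most $C\zeta^2\le C\varepsilon$. So success implies $(\hat x-\bar x)^T(A+zI)(\hat x-\bar x)\le C\varepsilon$. Put

$$f_0=\kappa(e_2+\hat te_1),\qquad g=f_0-(zI-W)\hat y.$$

By (3.2), success implies

$$|\bar t-\hat t|\le C\sqrt{\varepsilon/\mu_0}=o(\Delta),\qquad\|g\|\le C\sqrt\varepsilon.\tag{4.8}$$

Let $\mathcal S$ be the event that the algorithm succeeds, $W\in\mathcal G_\omega$, $\mu\in[\mu_0,\mu_0+\varepsilon]$, and

$$|\xi|\le(1-1/N)\varepsilon^{1/4},\qquad|\zeta|\le(1-1/N)\varepsilon^{1/2}.$$

The success probability is at most $\mathbb P(\mathcal S)+o(1)$. We will show that, for each fixed positive integer $i$,

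$$\mathbb P(\mathcal S)\le(1+o(1))\,\mathbb P(\mathcal F_i),\qquad\mathcal F_i:=\{|\bar t-\hat t-i\Delta|<\Delta/2\}.\tag{4.9}$$

The events $\mathcal F_i$ are disjoint. Hence (4.9) gives $\limsup\mathbb P(\mathcal S)\le1/M$ for every integer $M$, which proves the theorem. From now on, constants may depend on $i$.

*The direction of the shift.* Take residuals at time $k$, and put $r_3=r(\hat y)$. We claim that on $\mathcal S$

$$|r_1\wedge(\kappa r_2+\nu r_3)|\ge\rho_0^k/C_2\qquad\text{for all }|\nu|\le\nu_0,\tag{4.10}$$

where $C_2$ is a constant.

Let $G_\nu=((z-\nu)I-W)^{-1}$ and $y_\nu=G_\nu f_0$. By (4.8), $\|y_\nu-\hat y\|\le C\nu_0$. Since $\hat y\in V_k$, this gives

$$\|(y_\nu)_\perp\|\le C\nu_0,\qquad y_\nu=G(f_0+\nu y_\nu)=G(f_0+\nu\hat y)+O(\nu_0^2).$$

By Lemma 3.2(b), $|(G_\nu e_1)_\perp\wedge(y_\nu)_\perp|\ge\rho_0^k/C$. Replace $G_\nu e_1$ by $Ge_1$, and then $y_\nu$ by $G(f_0+\nu\hat y)$. Each replacement changes the area by $O(\nu_0^2)$, which is $o(\rho_0^k)$ by (4.6). Since $r(f_0+\nu\hat y)=\kappa r_2+\nu r_3+\kappa\hat tr_1$, the claim follows from (3.5).

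Now fix any $(\omega,\mathcal T_k)$ satisfying $\|W_{V_kV_k}\|\le1$ and (4.10). Project the segment $\{\kappa r_2+\nu r_3:|\nu|\le\nu_0\}$ onto $r_1^\perp$, and let $h_0$ be the point of least norm in the image. By (4.10) and the optimality condition for $h_0$,

$$\|r_1\|\,\|h_0\|\ge\rho_0^k/C_2,\qquad\kappa h_0^Tr_2\ge\|h_0\|^2+\nu_0|h_0^Tr_3|.$$

The vector $h=i\Delta\mu_0\,h_0/(\kappa^2h_0^Tr_2)$ therefore satisfies

$$\kappa^2h^Tr_2=i\Delta\mu_0,\qquad|h^Tr_3|\le\frac{C\Delta\mu_0}{\nu_0}\le C\Delta,\qquad\frac{\|h\|}{\|r_1\|}\le\frac{C\Delta\mu_0}{\rho_0^k}\le C\varepsilon^\theta.\tag{4.11}$$

Apply Lemma 3.3 with this $h$, with $f=\hat y$ and with $\delta=C\varepsilon^\theta$. By (2.2), $n\delta\to0$.

*The effect of the shift.* Let $(\omega,W)\in\mathcal S$, and mark the quantities attached to $(\omega,W')$ with primes. The output $\hat x$ is unchanged. So is $g$, because $\hat y\in V_k$. By (3.6) and (4.11),

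$$\mu'=\mu,\qquad\bar t'=\bar t+i\Delta\mu_0/\mu.$$

Together with (4.8), this shows that $(\omega,W')\in\mathcal F_i$.

It remains to check that $(\mu',\xi',\zeta')\in Q$. With $\tilde x=(\hat t,\hat y,0)$,

$$x(\hat t)=\tilde x+(0,Gg,0),\qquad x'(\hat t)=\tilde x+(0,G'g,0).\tag{4.12}$$

Hence both $x(\bar t)$ and $x'(\bar t')$ are within $C\Delta$ of $\tilde x$. By (3.6) and (4.11),

$$w'^Tx'(\bar t')-w^Tx(\bar t)=(w'-w)^T\tilde x+O(\Delta)=\kappa h^Tr_3+O(\Delta)=O(\Delta).$$

Also $\|w'-w\|\le C\varepsilon^\theta$ and $|\xi|\le\varepsilon^{1/4}$. Thus $|\xi'-\xi|\le C\varepsilon^{1/4+\theta}$.

Next,

$$\|x(\hat t)\|^2-\|x(\bar t)\|^2=\|w\|^2\big(2(\hat t-\bar t)\xi+(\hat t-\bar t)^2\big)=O(\varepsilon^{1/2+\theta}),$$

and the same holds with primes. By (4.12), $\|x'(\hat t)-x(\hat t)\|\le\|G'-G\|\,\|g\|\le C\varepsilon^{1/2+\theta}$. Thus $|\zeta'-\zeta|\le C\varepsilon^{1/2+\theta}$.

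Since $\varepsilon^\theta=o(1/N)$, we conclude that $(\mu',\xi',\zeta')\in Q$. By (4.7), $\varphi(\omega,W')=\varphi(\omega,W)$. Applying (3.7) to $\psi=\mathbf 1_{\mathcal F_i}\varphi$ and integrating over the transcript and $\omega$ proves (4.9). □

## 5 Matching Methods

### 5.1 A Single-Start Method

We begin with the usual Chebyshev estimate of $v$. Given $\delta\in(0,1)$, let $\hat v$ be the normalization of $T_j(-A)g$, where $g$ is standard Gaussian and

$$j=\left\lceil\frac{\log(2n/\delta)}{\log(1/\rho)}\right\rceil=\frac{\log(1/\delta)}{\log(1/\rho)}+o(N).\tag{5.1}$$

With probability tending to one, uniformly in the instance, $\|g\|\le n|v^Tg|$. Since $T_j(\gamma)\ge\rho^{-j}/2$, one of $\pm\hat v$ is then within distance $\delta$ of $v$. We work on this event throughout the section.

Fix an optimal $x^*$ and orient $v$ so that $v^Tx^*\ge0$. A vector $u\in\{\hat v,-\hat v\}$ is called *correct* if $\|u-v\|\le\delta$. Put $m=\lceil\sqrt N\rceil$ and

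$$\delta=\begin{cases}\rho^m,&R<\gamma-1,\\ \rho^m\varepsilon^{1/4},&R\ge\gamma-1.\end{cases}$$

The following scheme is a variant of Hager's sequential subspace method [8], confined to roughly a hemisphere.

> **Hemisphere Method**, started at $u\in\{\hat v,-\hat v\}$
>
> Let $D_u=\{x:\|x\|=1,\ u^Tx\ge-2\delta\}$ and $S_0=\operatorname{span}\{\hat v\}+\mathcal K_{2m}(b)$. Let $x^0$ minimize $q$ over $D_u\cap S_0$. For $i=0,1,2,\dots$:
>
> (a) Set $\lambda_i=(x^i)^T(b-Ax^i)$ and $g^i=b-(A+\lambda_iI)x^i$.
>
> (b) Let $x^{i+1}$ minimize $q$ over $D_u\cap S_{i+1}$, where $S_{i+1}=S_0+\operatorname{span}\{x^i\}+\mathcal K_m(g^i)$.

Computing $A$ on $S_0$ takes $2m+1$ products. Each iteration takes $m$ more, since $Ax^i$ is known by linearity. The subproblems have dimension at most $3m+2$ and require no further products.

**Lemma 5.1.** *If $u$ is correct, then for every $i\ge0$,*

$$q(x^i)-q^*\le\max\{(m^2\rho^m)^{2(i+1)},\ \varepsilon\}.$$

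*Proof.* Let $S$ be a subspace containing $\hat v$ with $\operatorname{dist}(x^*,S)\le1/2$, and let $y$ be the projection of $x^*$ onto $S$. Then $\|y\|\ge1/2$ and $u^Ty=u^Tx^*\ge-\delta$. So $y/\|y\|$ lies in $D_u$, within distance $2\operatorname{dist}(x^*,S)$ of $x^*$. By (2.3),

$$\min_{D_u\cap S}q-q^*\le C\operatorname{dist}(x^*,S)^2.\tag{5.2}$$

Define polynomials $\pi(t)=T_m(-t)/T_m(\lambda)$ and $p(t)=(1-\pi(t))/(t+\lambda)$. Then $\deg p=m-1$ and $I=\pi(A)+p(A)H$. On $[-1,1]$ we have $|\pi|\le2\rho^m$ and $|p|\le C$. Since $T_m$ is increasing and convex on $[1,\infty)$,

$$0<\pi(d_1)\le1,\qquad0\le p(d_1)\le T_m'(\lambda)/T_m(\lambda)\le Cm.$$

Hence $\|p(A)\|\le Cm$, and for every vector $h$,

$$\begin{aligned}\operatorname{dist}(\pi(A)h,\operatorname{span}\{\hat v\})&\le\delta|v^Th|+2\rho^m\|Ph\|,\\ \operatorname{dist}(p(A)h,\operatorname{span}\{\hat v\})&\le Cm\delta|v^Th|+C\|Ph\|.\end{aligned}\tag{5.3}$$

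From $x^*=\pi(A)x^*+p(A)b$ we get

$$\operatorname{dist}\big(x^*,\operatorname{span}\{\hat v\}+\mathcal K_m(b)\big)\le3\rho^m.\tag{5.4}$$

Likewise, $p(A)x^*=\pi(A)p(A)x^*+p(A)^2b$ gives $\operatorname{dist}(p(A)x^*,S_0)\le Cm\rho^m$.

Put $E_i=\sqrt{q(x^i)-q^*}$. This sequence is nonincreasing, and $E_0\le C\rho^m$ by (5.2) and (5.4). Suppose that $E_i\ge\sqrt\varepsilon$, and let $h=x^*-x^i$. Lemma 2.2(a) and (2.3) give

$$\|Ph\|\le CE_i,\qquad|\lambda_i-\lambda|=|(x^i)^THh|\le CE_i.$$

Since $Hh=g^i+(\lambda_i-\lambda)x^i$,

$$x^*=x^i+p(A)g^i+\pi(A)h+(\lambda_i-\lambda)\big(p(A)x^*-p(A)h\big).$$

The first two terms lie in $S_{i+1}$. By (5.3) and $E_i\le C\rho^m$, the vector $p(A)x^*-p(A)h$ is within $Cm\rho^m$ of $S_0$. Therefore

$$\operatorname{dist}(x^*,S_{i+1})\le\delta|v^Th|+Cm\rho^mE_i.$$

To bound the first term, note that $v^Tx^i\ge-3\delta$. There are two cases.

(i) If $R<\gamma-1$, then Lemma 2.2(c) gives $\delta|v^Th|\le C\rho^mE_i$.

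(ii) If $R\ge\gamma-1$, then Lemma 2.2(a) gives $\big||v^Tx^i|-v^Tx^*\big|\le C\sqrt{E_i}$. Hence $|v^Th|\le C\sqrt{E_i}+6\delta$. Since $\delta\le\rho^m\sqrt{E_i}$, we again get $\delta|v^Th|\le C\rho^mE_i$.

In both cases, (5.2) yields $E_{i+1}\le Cm\rho^mE_i\le m^2\rho^mE_i$. The lemma follows by induction. □

**Theorem 5.2 (one start).** *Assume (2.2), and let $a\in(0,\infty]$. If $R<\gamma-1$ and $c>1$, or if $R>0$ is arbitrary and $c>3/2$, then $\liminf p_\varepsilon(c;R,a)\ge1/2$.*

*Proof.* Choose $u\in\{\hat v,-\hat v\}$ by a fair coin, so that $u$ is correct with probability at least $1/2-o(1)$. For fixed $t\in(0,1]$, let $i(t)$ be the least integer with $(m^2\rho^m)^{2i(t)}\le\varepsilon^t$. Then

$$m\,i(t)=tN+o(N).\tag{5.5}$$

By Lemma 5.1, a correct start succeeds after $i(1)$ iterations. By (5.1), computing $\hat v$ costs $o(N)$ products if $R<\gamma-1$, and $N/2+o(N)$ otherwise. □

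**Remark 5.3.** Suppose that $R<\gamma-1$ and $v^Tb=0$. The reflection of $x^*$ in $v^\perp$ is then also optimal, so each of the two starts is correct for one optimal solution. The hard case can thus be solved with probability tending to one in $1+o(1)$ runs. By Theorem 4.1 with $a=1$, the easy case requires $2-o(1)$ runs.

### 5.2 A Double-Start Method with Early Termination

For $R<\gamma-1$, the remaining bound is attained by following both starts until their values can be compared.

> **Double-Start Hemisphere Method**
>
> (a) Perform $i(\min\{a,1\})$ iterations from each of $\hat v$ and $-\hat v$.
>
> (b) Keep the start with the smaller objective value.
>
> (c) Continue it up to iteration $i(1)$, and output the last iterate.

**Theorem 5.4 (two starts).** *Assume (2.2), and let $a\in(0,\infty]$. If $R<\gamma-1$ and $c>1+\min\{a,1\}$, or if $R>0$ is arbitrary and $c>2$, then $p_\varepsilon(c;R,a)\to1$.*

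*Proof.* Let $R<\gamma-1$. By (5.1) and (5.5), the method uses $(1+\min\{a,1\})N+o(N)$ products. If $a\ge1$, both starts are followed to the end, and the better output is $\varepsilon$-optimal by Lemma 5.1.

If $a<1$, Lemma 5.1 shows that the correct start has objective error $o(\varepsilon^a)$ after step (a). Every iterate $x$ of the other start satisfies $v^Tx\le3\delta\le\tau/2$. Its error is therefore at least $\tau^2\varepsilon^a/4$, by Lemma 2.2(c). So step (b) keeps the correct start, and step (c) succeeds.

For arbitrary $R$, we use the joint Krylov approach of Carmon and Duchi, who anticipated a rate governed by the eigengap [4, Section 2.5]. Take instead $m=\lceil N+\sqrt N\rceil$ and $\delta=\rho^m$, and minimize $q$ over $B\cap(\operatorname{span}\{\hat v\}+\mathcal K_m(b))$. This uses $2N+o(N)$ products. The derivations of (5.2) and (5.4) apply unchanged, and they bound the objective error by $C\rho^{2m}\le\varepsilon$. □
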